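# The Common Interacted Ratio Determines the Sample Complexity of Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao, Zhang and Derr introduced the Common Interacted Ratio (CIR), a local score on user–item edges, and observed that collaborations with high CIR improve recommendation. We prove that CIR governs how much data recommendation needs. Let each of $n$ users have $K$ unknown relevant items among $m$. Suppose these sets have combinatorial dimension $r\ge2$ and every relevant pair has CIR at least $\rho$. For small $\rho$, we show that $\Theta((n+m)\rho^{-r})$ clicks are necessary and sufficient, in the worst case, to reach any fixed recall in $(0,1)$. The upper bound is attained in polynomial time. It assumes no low rank, clusters or latent distribution, extends to arbitrary degrees, and allows most clicks to be false. We also prove that CIR is automatically large for inner-product preferences in $\mathbb R^3$ and for nearest-item preferences in the plane or in any minor-free network. In these models, a constant number of clicks per node recovers almost all relevant pairs, for every $K$ and every placement of users and items.

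**Keywords:** recommender systems, implicit feedback, collaborative effect, sample complexity

## 1 Introduction

A recommender sees a few clicks from each user and must infer a much larger set of relevant items. This is possible only when users can borrow evidence from one another. Graph convolutions such as LightGCN [15] borrow it from all neighbors. Wang et al. [27] asked when the borrowed evidence helps. Their answer was the Common Interacted Ratio, a normalized count of the four-cycles through an edge. They showed experimentally that weighting messages by CIR improves recall. Their theorems concern graph isomorphism and do not bound recall.

Existing statistical theory does not supply such a bound. Low-rank methods pay for the rank [3, 17], which is already $n/K$ when users form disjoint groups of size $K$. Bounds based on the factorization norm [26] can require as many clicks as there are relevant pairs, even when every CIR is at least $1/2$ (Section 4.3). Nonparametric neighborhood methods need users with overlapping histories [21]. With a constant number of clicks per node, the observed graph may contain almost no four-cycles, so CIR cannot be read off it.

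We treat CIR as a property of the hidden relevance graph and determine the amount of data it implies. Our contributions are the following.

- **Sharp Sample Complexity:** In dimension $r$, learning the pairs with CIR at least $\rho$ takes $\Theta((n+m)\rho^{-r})$ clicks in the worst case. The lower bound applies to all algorithms, even with noiseless clicks.
- **An Optimal Polynomial-Time Algorithm:** Collaboration-Aware Local Factorization (CALF) attains this rate under unknown nonuniform exposure and a majority of false clicks.
- **Linear Sample Complexity without Distributional Assumptions:** Several geometric preference models force CIR to be large on most edges. For these models, $O(n+m)$ clicks suffice.

We first set up the model and state the main theorems.

## 2 Analysis on Collaboration and Learnability

Let $\mathcal G$ be an unknown bipartite *relevance graph* with $n$ users, $m$ items, edge set $\mathcal E\neq\emptyset$ and matrix $A\in\{0,1\}^{n\times m}$. We write $u,v$ for users and $i,j$ for items. A node $p$ has neighborhood $\mathcal N_p$ and degree $d_p$. We call $\mathcal G$ a *top-$K$ graph* if every user has degree $K$. Item degrees are always unrestricted.

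An unknown matrix $M\in[0,1]^{n\times m}$ describes clicking behavior. It is *$\beta$-reliable* if

$$
M_{uj}\ge\beta\ \text{ on }\mathcal E,\qquad M_{uj}\le\beta/2\ \text{ off }\mathcal E,\qquad \sum_jM_{uj}\le d_u,\qquad\sum_uM_{uj}\le d_j .
$$

The entries are otherwise arbitrary. Up to a $1-\beta$ fraction of the expected clicks at each node may be false. The noiseless case is $M=A$ and $\beta=1$.

The learner observes independent counts $Z_{uj}\sim\mathrm{Poisson}(\tau M_{uj})$. The *click budget* is $N=\tau|\mathcal E|$, so the expected number of clicks lies between $\beta N$ and $N$. The learner outputs a score for every pair. If $\mathcal L_u$ contains the $d_u$ highest-scoring items of $u$, then

$$
\mathrm{Recall}=\frac1{|\mathcal E|}\sum_u|\mathcal L_u\cap\mathcal N_u| .
$$

For top-$K$ graphs this is the average Recall@$K$. We study two questions.

- $Q_1$: Which relevant pairs can collaboration reach?
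- $Q_2$: How many clicks does it take to learn them?

### 2.1 Which relevant pairs can collaboration reach?

**Definition 1 (CIR).** Let

$$
P_{uv}=\sum_{i\in\mathcal N_u\cap\mathcal N_v}\frac1{d_i\max(d_u,d_v)},\qquad \phi_u(j)=(PA)_{uj}.
$$

Let $F(\rho)$ be the fraction of edges $(u,j)$ with $\phi_u(j)<\rho$.

In a top-$K$ graph,

$$
\phi_u(j)=\frac1K\sum_{i\in\mathcal N_u}\frac{|\mathcal N_i\cap\mathcal N_j|}{|\mathcal N_i|}\ \ge\ \frac1K\sum_{i\in\mathcal N_u}\frac{|\mathcal N_i\cap\mathcal N_j|}{|\mathcal N_i\cup\mathcal N_j|}=:\phi^{\rm jc}_u(j). \tag{1}
$$

Thus $\phi$ is the one-hop CIR of [27] with the conditional-probability normalization of [9], and it dominates the Jaccard variant $\phi^{\rm jc}$ of [27]. For unequal degrees, the maximum in Definition 1 discounts users who like many more items than $u$ does.

The identity

$$
\frac1{\max(a,b)}=\int_0^\infty\mathbf 1[x\le1/a]\,\mathbf 1[x\le1/b]\,dx \tag{2}
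$$

shows that $P$ is positive semidefinite. Its entries are nonnegative and its row sums are at most one, so its spectrum lies in $[0,1]$.

**Proposition 1.** *Let $H$ be the indicator matrix of the edges with CIR below $\rho$. If $|\psi(x)|\le C\sqrt x$ on $[0,1]$, then $\langle H,\psi(P)A\rangle\le C\sqrt\rho\,|\mathcal E|$.*

*Proof.* We have $\|\psi(P)H\|_F^2\le C^2\langle H,PH\rangle\le C^2\langle H,PA\rangle\le C^2\rho|\mathcal E|$. Apply Cauchy–Schwarz with $\|A\|_F^2=|\mathcal E|$. ∎

This covers $\psi(x)=x^L$ for every depth $L\ge1$. In the other direction, Section 3.1 proves the following.

**Proposition 2.** *Let $\mathcal G$ be any graph, let $\phi_{\rm avg}$ be its average CIR over edges, and let $N\ge4(n+m)$. A polynomial-time algorithm recommends at most $|\mathcal E|$ pairs in expectation and finds an expected fraction at least $\beta^3\phi_{\rm avg}-126\sqrt{(n+m)/N}$ of the edges.*

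This gives $A_1$: *propagation by $P$ gives little weight to edges of low CIR at any depth, while the average CIR is a recall that linearly many noiseless clicks nearly attain on every graph.*

### 2.2 How many clicks does it take to learn them?

CIR alone cannot give recall near one. A matrix of independent fair bits has CIR about $1/2$, and its unclicked entries are unpredictable. We therefore use a standard measure of capacity.

**Definition 2 (Dimension).** A graph, or its matrix, has *dimension at most $r$* if, for every set $J$ of $z\ge1$ items, there are at most $(3z)^r$ distinct traces $\mathcal N_u\cap J$.

This holds if the user neighborhoods have VC dimension at most $r$. It also holds if $\mathcal N_u=\{j:\langle \mathbf x_u,\mathbf y_j\rangle>t_u\}$ for arbitrary vectors in $\mathbb R^r$ and arbitrary thresholds (Fact 5 in the Appendix). Bounded dimension does not bound the rank of $A$.

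Below, $C_r$ denotes a constant depending only on $r$, which may change between uses.

**Theorem 1 (Upper bound).** *Let $r\ge2$ be an integer and let $\rho,\varepsilon,\beta\in(0,1]$. Suppose $\mathcal G$ has dimension at most $r$, $M$ is $\beta$-reliable, and*

$$
N\ \ge\ C_r\,\frac{\ln^r(4/\varepsilon)}{\beta^{4r+1}\varepsilon^{r+1}}\cdot\frac{n+m}{\rho^{\,r}} . \tag{3}
$$

*Given only the clicks and $r,\rho,\varepsilon,\beta,\tau$, CALF runs in expected time polynomial in $N$ and achieves*

$$
\mathbb E\,\mathrm{Recall}\ \ge\ 1-F(\rho)-\varepsilon .
$$

**Theorem 2 (Lower bound).** *For every integer $r\ge2$ and $\varepsilon\in(0,1)$ there are $c,\rho_*>0$ with the following property. For each $\rho\le\rho_*$ there are $K$ and arbitrarily large $n,m$ such that every algorithm with budget*

$$
N\le c\,(n+m)\rho^{-r}
$$

*has $\mathbb E\,\mathrm{Recall}\le\varepsilon$ on some top-$K$ graph of dimension at most $r$ in which every edge has $\phi^{\rm jc}_u(j)\ge\rho$. This holds even when $M=A$.*

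By (1), the two theorems match on top-$K$ graphs for both $\phi$ and the original Jaccard CIR. This gives $A_2$: *the pairs with CIR at least $\rho$ cost $\Theta(\rho^{-r})$ clicks per node in the worst case, and computational efficiency costs only a constant factor.*

## 3 Collaboration-Aware Local Factorization

CALF estimates CIR on an imputed graph. It then samples rectangular patches that cover each pair at a rate proportional to its estimated CIR, and fits a factorization on each patch.

We use the factorization norm and its dual:

$$
\gamma_2(X)=\min_{X_{uj}=\langle \mathbf x_u,\mathbf y_j\rangle}\ \max_u\|\mathbf x_u\|\max_j\|\mathbf y_j\|,\qquad \gamma_2^*(Y)=\max_{\gamma_2(X)\le1}\langle X,Y\rangle .
$$

The vectors may lie in any Hilbert space. Testing against rank-one sign matrices shows that the absolute row sums of $Y$ add up to at most $\gamma_2^*(Y)$. The same holds for column sums.

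**Lemma 1.** *If $Y\in\mathbb R^{k\times l}$ has independent centered entries, then $\mathbb E\gamma_2^*(Y)\le5\sqrt{(k+l)\,\mathbb E\|Y\|_F^2}$.*

*Proof.* The argument is standard [12, 26]. By Fact 1, $\gamma_2^*(Y)$ is at most $1.79$ times the maximum of $x^\top Yy$ over sign vectors. Symmetrization attaches independent signs to the entries at the cost of a factor $2$. Given $Y$, the expected maximum of the resulting $2^{k+l}$ subgaussian sums is at most $\|Y\|_F\sqrt{2(k+l)\ln2}$. Jensen's inequality finishes the proof. ∎

Assign each click independently and uniformly to one of four batches. Put

$$
\nu=4/\tau,\qquad \eta=2\sqrt{(n+m)/N},\qquad\text{so that}\quad \nu(n+m)=\eta^2|\mathcal E| .
$$

Let $M^{(1)},\dots,M^{(4)}$ be the count matrices of the batches, multiplied by $\nu$. All their entries are independent, with means $M_{uj}$ and variances $\nu M_{uj}$. We assume $\eta\le1$ throughout this section.

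### 3.1 Graph Convolution on an Imputed Graph

**Step 1 (Impute).** Let $R\in[0,1]^{n\times m}$ minimize $\gamma_2^*(R-M^{(1)})$. Define

$$
a_u=\max\Big\{\sum_iR_{ui},\ \nu+\sum_iM^{(2)}_{ui}\Big\},\qquad b_i=\sum_uR_{ui}.
$$

**Step 2 (Convolve).** For each item $i$ with $b_i>0$ and each $x>0$, set

$$
h_{ix}(j)=\min\Big\{1,\ \frac1{b_i}\sum_{v:\,a_v\le1/x}R_{vi}M^{(3)}_{vj}\Big\},\qquad
\widehat\Phi_{uj}=\sum_iR_{ui}\int_0^{1/a_u}h_{ix}(j)\,dx .
$$

Here and below, items with a zero denominator are omitted from sums.

For the analysis, define $\bar h$ and $\bar\Phi$ in the same way with $M$ in place of $M^{(3)}$. The truncation is then inactive, and (2) gives

$$
\bar\Phi_{uj}=\sum_{i,v}\frac{R_{ui}R_{vi}M_{vj}}{b_i\max(a_u,a_v)}. \tag{4}
$$

The matrix $R$ need not be close to $M$ entrywise. The next lemma shows that it nevertheless retains the CIR of the edges.

**Lemma 2.**

(a) *We have $\widehat\Phi_{uj}\in[0,1]$, $\ \mathbb E\sum_{u,j}\widehat\Phi_{uj}\le|\mathcal E|$, and $\ \mathbb E\sum_{i,j}\int_0^\infty h_{ix}(j)\,dx\le m$.*

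(b) *We have $\mathbb E\|\widehat\Phi-\bar\Phi\|_F^2\le\eta^2|\mathcal E|$.*

(c) *There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le62\eta|\mathcal E|$ such that, simultaneously for all $H\subseteq\mathcal E$,*

$$
\sum_{(u,j)\in H}\bar\Phi_{uj}\ \ge\ \beta^3\sum_{(u,j)\in H}\phi_u(j)-\Lambda .
$$

*Proof.* Let $\mu_v=\sum_jM_{vj}\le d_v$. We have $a_v\ge\nu(W+1)$, where $W$ is Poisson with mean $\mu_v/\nu$ and is independent of $R$. Since $\mathbb EW\cdot\mathbb E[1/(W+1)]\le1$, it follows that $\mathbb E[\mu_v/a_v\mid R]\le1$. Hence

$$
\mathbb E\sum_i\sum_v\frac{R_{vi}}{b_i}\,\frac{\mu_v}{a_v}\le m. \tag{5}
$$

Write $\mathbb E_3$ for expectation over the third batch.

(a) The weights defining $\widehat\Phi_{uj}$ have total mass $\sum_iR_{ui}/a_u\le1$, which gives the first claim. Next, $\mathbb E_3h\le\bar h$. Summing (4) gives

$$
\sum_{u,j}\bar\Phi_{uj}\le\sum_v\mu_v\sum_i\frac{R_{vi}}{a_v}\le|\mathcal E|.
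$$

Finally, $\sum_{i,j}\int\bar h_{ix}(j)\,dx$ is the sum in (5).

(b) By Cauchy–Schwarz with the same weights,

$$
\|\widehat\Phi-\bar\Phi\|_F^2\le\sum_ib_i\int_0^\infty\sum_j\big(h_{ix}(j)-\bar h_{ix}(j)\big)^2dx .
$$

Since $\bar h\le1$, removing the truncation can only increase each square. The $\mathbb E_3$-expectation of the right side is therefore at most

$$
\nu\sum_{i,v}\frac{R_{vi}^2}{b_i}\,\frac{\mu_v}{a_v}.
$$

By $R_{vi}\le1$ and (5), this has expectation at most $\nu m\le\eta^2|\mathcal E|$.

(c) Let $\lambda=\gamma_2^*(R-M)$ and $\lambda'=\gamma_2^*(M^{(2)}-M)$. The matrix $M$ is feasible in Step 1, so $\lambda\le2\gamma_2^*(M^{(1)}-M)$. Lemma 1 gives $\mathbb E\lambda\le10\eta|\mathcal E|$ and $\mathbb E\lambda'\le5\eta|\mathcal E|$.

Put $a'_u=\max(a_u,d_u)$, $b'_i=\max(b_i,d_i)$ and $H_u=\{j:(u,j)\in H\}$. In $\mathbb R^m\otimes L^2(0,\infty)$, define

$$
\xi_u=\mathbf 1_{H_u}\otimes\mathbf 1_{(0,1/a'_u]},\qquad\zeta_v=\mathbf 1_{\mathcal N_v}\otimes\mathbf 1_{(0,1/a'_v]} .
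$$

These vectors have norm at most one, and $\langle\xi_u,\zeta_v\rangle=|H_u\cap\mathcal N_v|/\max(a'_u,a'_v)\ge0$. Consider the bilinear form

$$
\Psi(X,X')=\sum_i\frac1{b'_i}\Big\langle\sum_uX_{ui}\xi_u,\ \sum_vX'_{vi}\zeta_v\Big\rangle .
$$

The vectors $\sum_vR_{vi}\zeta_v/b'_i$ have norm at most one, so $|\Psi(R-M,R)|\le\lambda$. The vectors $\sum_uM_{ui}\xi_u/b'_i$ also have norm at most one, so $|\Psi(M,R-M)|\le\lambda$. Using (4) and $M\ge\beta A$, we obtain

$$
\sum_H\bar\Phi_{uj}\ \ge\ \beta\Psi(R,R)\ \ge\ \beta\Psi(M,M)-2\lambda\ \ge\ \beta^3\Psi(A,A)-2\lambda. \tag{6}
$$

It remains to compare $\Psi(A,A)$ with

$$
\sum_H\phi_u(j)=\sum_i\sum_{u,v\in\mathcal N_i}\frac{|H_u\cap\mathcal N_v|}{d_i\max(d_u,d_v)} .
$$

Each term of this sum is at most $1/d_i$. The corresponding term of $\Psi(A,A)$ is at least this term multiplied by

$$
\frac{d_u}{a'_u}\,\frac{d_v}{a'_v}\,\frac{d_i}{b'_i}\ \ge\ 1-\frac{a'_u-d_u}{d_u}-\frac{a'_v-d_v}{d_v}-\frac{b'_i-d_i}{d_i}.
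$$

The weights $1/d_i$ on triples $(u,v,i)$ with $u,v\in\mathcal N_i$ have marginals $d_u$, $d_v$ and $d_i$. Therefore

$$
\Psi(A,A)\ge\sum_H\phi_u(j)-2\sum_u(a'_u-d_u)-\sum_i(b'_i-d_i).
$$

The row and column sums of $M$ are at most the degrees. Hence $\sum_u(a'_u-d_u)\le\lambda+\lambda'+n\nu$ and $\sum_i(b'_i-d_i)\le\lambda$. Together with (6), this proves (c) with $\Lambda=5\lambda+2\lambda'+2n\nu$. ∎

*Proof of Proposition 2.* Recommend each pair with probability $\widehat\Phi_{uj}$. Part (a) bounds the number of recommendations. Part (c) with $H=\mathcal E$, part (b) and Cauchy–Schwarz give at least $(\beta^3\phi_{\rm avg}-63\eta)|\mathcal E|$ expected hits. ∎

### 3.2 Covering Pairs According to CIR

Set

$$
\rho_0=\beta^3\rho,\qquad s=\frac{4\ln(4/\varepsilon)}{\rho_0}.
$$

**Step 3 (Sample patches).** For each item $i$ with $b_i>0$, draw an independent Poisson process of intensity $s$ on $(0,1/\nu]\times(0,1]$. Each point $(x,\theta)$ creates a *patch* $S=U\times T$:

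- $U$ contains each user with $a_u\le1/x$ independently with probability $R_{ui}$;
- $T=\{j:h_{ix}(j)\ge\theta\}$.

Let $\kappa_{uj}$ be the number of patches containing $(u,j)$. Since $a_u\ge\nu$, this count is Poisson with mean exactly $s\widehat\Phi_{uj}$, given the first three batches. Call a pair *covered* if $\kappa_{uj}\ge1$.

**Lemma 3.** *The patches satisfy*

$$
\mathbb E\sum_S(|U|+|T|)\le s(n+m),\qquad\mathbb E\sum_S|U||T|\le s|\mathcal E| .
$$

*If $\eta\le\rho_0$, the expected number of uncovered edges with CIR at least $\rho$ is at most $(140\eta/\rho_0+\varepsilon/4)|\mathcal E|$.*

*Proof.* Given the batches, the expectations of $\sum|U|$, $\sum|T|$ and $\sum|U||T|$ are respectively

$$
s\sum_{u,i}\frac{R_{ui}}{a_u}\le sn,\qquad s\sum_{i,j}\int h_{ix}(j)\,dx,\qquad s\sum_{u,j}\widehat\Phi_{uj}.
$$

Lemma 2(a) gives the size bounds.

Let $H$ consist of the edges with $\phi_u(j)\ge\rho$ and $\bar\Phi_{uj}<\rho_0/2$. Lemma 2(c) gives $\rho_0|H|/2\le\Lambda$, so $\mathbb E|H|\le124\eta|\mathcal E|/\rho_0$. By Lemma 2(b), the expected number of pairs with $|\widehat\Phi_{uj}-\bar\Phi_{uj}|>\rho_0/4$ is at most $16\eta^2|\mathcal E|/\rho_0^2\le16\eta|\mathcal E|/\rho_0$.

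Every remaining edge with CIR at least $\rho$ has $\widehat\Phi_{uj}\ge\rho_0/4$. It is uncovered with probability at most $e^{-s\rho_0/4}=\varepsilon/4$. ∎

### 3.3 Local Factorization

The dimension assumption enters only through the next lemma. Its proof combines Haussler's packing bound [14] with low-crossing matchings, as used in discrepancy theory [4, 24].

**Lemma 4.** *Let $A'\in\{0,1\}^{U\times T}$ have dimension at most $r$, where $r\ge2$, and let $\delta\in(0,1]$. There is a $0/1$ matrix $B$ that differs from $A'$ in at most $\delta|U||T|$ entries and has $\gamma_2(B)\le C_r\delta^{-(r-1)/2}$.*

*Proof.* Choose a maximal set of rows with pairwise Hamming distances greater than $\delta|T|$. By Fact 2 it has at most $C_r\delta^{-r}$ elements. Form $B$ by replacing each row with a nearest chosen row. Maximality gives the error bound.

Repeating rows does not change $\gamma_2$. It therefore suffices to show that any $k$ rows of $A'$ form a matrix of norm at most $C_rk^{(r-1)/(2r)}$. A single row has norm at most one.

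For $k\ge2$, pair the rows by Fact 3, leaving one unpaired if $k$ is odd. In each pair, replace the second row by the first. The change is a matrix with entries in $\{0,\pm1\}$ and at most $C_rk^{1-1/r}$ nonzero entries per column. Its $\gamma_2$ norm is at most its largest column norm, hence at most $C_rk^{(r-1)/(2r)}$. At most $\lceil k/2\rceil\le2k/3$ distinct rows remain. Iterate and sum the geometric series. ∎

Set $\delta=\beta\varepsilon/(32s)$, and let $g=C_r\delta^{-(r-1)/2}$ be the bound in Lemma 4.

**Step 4 (Fit and average).** For each nonempty patch $S$, let $X^S$ maximize

$$
\sum_{(u,j)\in S}\frac{M^{(4)}_{uj}-3\beta/4}{\kappa_{uj}}\,X_{uj}\qquad\text{subject to}\quad X\in[0,1]^S,\ \ \gamma_2(X)\le g .
$$

Output the score $y_{uj}=\kappa_{uj}^{-1}\sum_{S\ni(u,j)}X^S_{uj}$ for covered pairs, and $y_{uj}=0$ otherwise.

The weights $1/\kappa_{uj}$ ensure that the noise of a pair is counted only once, however many patches contain it. This is what gives the exponent $r$.

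**Lemma 5.** *Let $\mathrm{Err}=\sum_{\kappa_{uj}\ge1}|y_{uj}-A_{uj}|$. Then*

$$
\mathbb E\,\mathrm{Err}\le\frac4\beta\big(\delta s+10g\sqrt s\,\eta\big)|\mathcal E| .
$$

*Proof.* Let $\Delta_{uj}=M_{uj}-3\beta/4$. It is positive on edges and negative on non-edges, with $\beta/4\le|\Delta_{uj}|\le1$. For $X\in[0,1]^S$, define

$$
\ell_S(X)=\sum_{(u,j)\in S}\frac{\Delta_{uj}(A_{uj}-X_{uj})}{\kappa_{uj}}=\sum_{(u,j)\in S}\frac{|\Delta_{uj}|\,|A_{uj}-X_{uj}|}{\kappa_{uj}} .
$$

The submatrix of $A$ on $S$ has dimension at most $r$. Lemma 4 thus gives a feasible $B$ with $\ell_S(B)\le\delta|U||T|$.

Let $Y^S$ be the matrix on $S$ with entries $(M^{(4)}_{uj}-M_{uj})/\kappa_{uj}$. Optimality of $X^S$ gives

$$
\ell_S(X^S)\le\ell_S(B)+\langle Y^S,X^S-B\rangle\le\delta|U||T|+2g\,\gamma_2^*(Y^S). \tag{7}
$$

The patches are independent of the fourth batch. Writing $\mathbb E_4$ for expectation over that batch, we have

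$$
\sum_S\mathbb E_4\|Y^S\|_F^2=\sum_{\kappa_{uj}\ge1}\frac{\nu M_{uj}}{\kappa_{uj}}\le\nu|\mathcal E| .
$$

Lemma 1, Cauchy–Schwarz and Lemma 3 now yield

$$
\mathbb E\sum_S\gamma_2^*(Y^S)\le5\sqrt{s(n+m)\,\nu|\mathcal E|}=5\sqrt s\,\eta|\mathcal E| .
$$

Finally, $\frac\beta4\mathrm{Err}\le\sum_S\ell_S(X^S)$. Sum (7) and use the area bound in Lemma 3. ∎

*Proof of Theorem 1.* Let $O_u=\{j:y_{uj}>1/2\}$. Either $O_u\subseteq\mathcal L_u$ or $\mathcal L_u\subseteq O_u$. In both cases,

$$
|\mathcal L_u\cap\mathcal N_u|\ge|O_u\cap\mathcal N_u|-|O_u\setminus\mathcal N_u| .
$$

Each covered edge with score at most $1/2$, and each non-edge with score above $1/2$, contributes at least $1/2$ to $\mathrm{Err}$. So the number of hits is at least the number of covered edges minus $2\,\mathrm{Err}$.

When $\eta\le\rho_0$, Lemmas 3 and 5 and the choice of $\delta$ give

$$
\mathbb E\,\mathrm{Recall}\ge1-F(\rho)-\frac\varepsilon2-\frac{140\eta}{\rho_0}-\frac{80g\sqrt s\,\eta}{\beta}.
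$$

The last two terms are each at most $\varepsilon/4$ provided that

$$
\eta\le\min\Big\{\frac{\varepsilon\rho_0}{560},\ \frac{\beta\varepsilon}{320g\sqrt s}\Big\}.
$$

We have $g^2s=C_rs^r(\beta\varepsilon)^{1-r}$, $s\ge1/\rho_0$ and $r\ge2$. Both requirements therefore follow from $N\ge C_r(n+m)s^r(\beta\varepsilon)^{-r-1}$, which is (3). The running time is bounded next. ∎

### 3.4 Computational Complexity

Steps 1 and 4 are semidefinite programs of size polynomial in $n+m$. The functions in Step 2 are step functions of $x$ with at most $n$ jumps. The expected number of patches is at most $sm/\nu\le smN$, and (3) implies $n,m,s\le N$. Solving the programs to inverse-polynomial additive accuracy adds that accuracy to $\lambda$ and to (7). Running CALF with $\varepsilon/2$ absorbs these errors.

## 4 Optimality and Applications

### 4.1 Proof of the Lower Bound

We use the norm graphs of [2, 18]. Users form blocks. The private items of a block make every CIR large, while shared items carry almost all of the information to be learned.

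Let $t=\lceil8/\varepsilon\rceil$. By Bertrand's postulate, choose a prime $q$ with

$$
\frac1{24t(t+1)\rho}\le q\le\frac1{12t(t+1)\rho}.
$$

Taking $\rho_*$ small makes $q$ sufficiently large in terms of $r$ and $t$. Put

$$
k=\lfloor(q^r-1)/t\rfloor,\qquad k'=\lceil k/t\rceil,\qquad K=k+k'.
$$

Then $k\ge q^r/(2t)$ and $1/(t+1)\le k'/K\le2/t$.

**Construction.** A *label* is a pair $(a,b)\in\mathbb F_{q^r}\times\mathbb F_q^*$. There are $L=q^r(q-1)$ labels. Choose any prime $p>L$ and identify the labels with distinct residues modulo $p$.

The *shared items* are the pairs $(\ell,w)$, where $\ell$ is a label and $w\in\mathbb F_p$. The *blocks* are the pairs $(\alpha,\omega)\in\{0,\dots,q-1\}\times\mathbb F_p$. For each label $\ell$, block $(\alpha,\omega)$ uses the item $(\ell,\alpha\ell+\omega)$. Each shared item is used by $q$ blocks, and two blocks have at most one item in common.

Each block has one user for each $x\in\mathbb F_{q^r}$. It also has $k'$ *private items*, relevant to exactly its users. The *candidates* of user $x$ are the shared items of its block whose labels satisfy $\mathrm{Nm}(x+a)=b$, where $\mathrm{Nm}$ is the norm from $\mathbb F_{q^r}$ to $\mathbb F_q$. Each user has $q^r-1$ candidates. Within a block, each shared item is a candidate for $(q^r-1)/(q-1)$ users, a number between $q^{r-1}$ and $2q^{r-1}$.

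Split each user's candidates into $k$ fixed groups of sizes between $t$ and $2t$. Independently select one uniformly random item from each group and make it relevant to that user. This defines a random top-$K$ graph with $n=pq^{r+1}$ and $m=pqk'+pL\le2n$. Both $n$ and $m$ grow with $p$.

**Dimension.** Any $r$ distinct shared items have at most $r!$ common users. Indeed, they lie together in at most one block. If two of their labels have the same $a$, they have no common user there. Otherwise Fact 4 applies.

Now fix a set $J$ of $z$ items. At most $r!\binom zr\le z^r$ users have $r$ or more relevant shared items in $J$. For every other user, the private part of the trace has at most $z+1$ possibilities, and the shared part has at most $(z+1)^{r-1}$. The number of traces is therefore at most $z^r+(z+1)^r\le(3z)^r$.

**CIR.** Call a block *good* if each of its shared items is selected by at least $q^{r-1}/(4t)$ of its users. By Chernoff's inequality, a block fails to be good with probability at most $L\exp(-q^{r-1}/(16t))\le1/2$. Condition every block on being good. The blocks remain independent.

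Let $(u,j)$ be an edge and let $i$ be a private item of $u$. Then $|\mathcal N_i\cap\mathcal N_j|\ge q^{r-1}/(4t)$ and $|\mathcal N_i\cup\mathcal N_j|\le3q^r$. Hence

$$
\phi^{\rm jc}_u(j)\ge\frac{k'}K\cdot\frac1{12tq}\ge\rho .
$$

**Recall.** Take $M=A$ and $c=(6t^2)^{-1}(24t(t+1))^{-r}$. The budget assumption gives

$$
\tau=\frac N{nK}\le\frac{6t\,c\,\rho^{-r}}{q^r}\le\frac1t .
$$

Fix a user, and temporarily remove the conditioning on its block. Each of the user's groups receives a click with probability at most $\tau$. Given all observations, the selected item of an unclicked group is still uniform in that group. Each item of such a group is thus relevant with conditional probability at most $1/t$.

Any list of $K$ items therefore has at most $k'+\tau k+K/t\le4K/t$ expected hits. Restoring the conditioning at most doubles this expectation. The expected recall over the random graph is at most $8/t\le\varepsilon$, so the same bound holds for some graph in its support. This proves Theorem 2. ∎

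### 4.2 Preference Models with Large CIR

The following condition is the hereditary sparsity of Delaunay graphs, familiar in combinatorial geometry [1].

**Definition 3 (Pair density).** Let $D\ge1$ be an integer. A graph has *pair density at most $D$* if, for every item set $J$, at most $D|J|$ distinct two-element sets occur as traces $\mathcal N_u\cap J$.

**Theorem 3.** *A top-$K$ graph of pair density at most $D$ has dimension at most $2D+1$ and satisfies*

$$
F(\rho)\le(12D\rho)^{1/3}.
$$

*Consequently, CALF achieves expected recall at least $1-\varepsilon$ with budget $C(D,\beta,\varepsilon)(n+m)$.*

*Proof.* A shattered set of size $z$ satisfies $\binom z2\le Dz$. So the VC dimension is at most $2D+1$, and Fact 5 gives the dimension bound.

For the bound on $F$, we combine Clarkson–Shor sampling [6] with a degree sum of the kind used in [5]. If $K=1$, every edge has CIR one, so assume $K\ge2$. Write $c_{ij}=|\mathcal N_i\cap\mathcal N_j|$.

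Let $J$ contain each item independently with probability $1/K$, and let $J_l=\{i\in J:d_i\ge l\}$. A trace on $J$ that lies inside $J_l$ is also a trace on $J_l$. Hence

$$
\sum_{\{i,j\}\text{ a trace on }J}\min(d_i,d_j)\le\sum_{l\ge1}D|J_l|=D\sum_{i\in J}d_i .
$$

The right side has expectation $Dn$. A pair with $c_{ij}>0$ is a trace with probability at least $K^{-2}(1-1/K)^{K-2}\ge1/(3K^2)$, as one sees by fixing a common user. Therefore

$$
\sum_{\{i,j\}:\,c_{ij}>0}\min(d_i,d_j)\le3DnK^2, \tag{8}
$$

where the sum is over pairs of distinct items.

Fix a total order $\preceq$ on items along which degrees do not decrease. For an edge $(u,j)$, put

$$
w_{uj}=\sum_{i\in\mathcal N_u,\ i\preceq j}\frac{d_i}{c_{ij}} .
$$

Each pair $i\prec j$ occurs for exactly $c_{ij}$ users. Thus (8) gives $\sum_{\mathcal E}w_{uj}\le nK+3DnK^2\le4DnK^2$.

If $j$ is the $l$-th item of $\mathcal N_u$ in this order, then Cauchy–Schwarz and (1) give $l^2\le K\phi_u(j)\,w_{uj}$. Suppose $u$ has $f_u$ edges with CIR below $\rho$. Their positions are distinct, so their squared positions sum to at least $f_u^3/3$. By convexity,

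$$
4DnK^2\ \ge\ \sum_u\frac{f_u^3}{3K\rho}\ \ge\ \frac{nK^2F(\rho)^3}{3\rho}.
$$

This is the bound on $F$. Finally, apply Theorem 1 with accuracy $\varepsilon/2$ and $\rho=\varepsilon^3/(96D)$. ∎

**Corollary 1.** *In each model below, assume no user has a tie between its $K$-th and $(K+1)$-st choices. For fixed $\beta$ and $\varepsilon$, a budget of $O(n+m)$ gives expected Recall@$K$ at least $1-\varepsilon$ in polynomial time. The constant does not depend on $K$ or on the positions, and the learner sees no positions.*

1. *Users and items are arbitrary vectors in $\mathbb R^3$, ranked by inner product.*
2. *Users and items are arbitrary points in the plane, ranked by distance.*
3. *Users and items sit at vertices of an unknown connected network with positive edge lengths and no $K_h$ minor, ranked by shortest-path distance. Here $h\ge3$ is fixed.*

*Proof.* We bound the pair density. Since there are no ties at the cutoff, small perturbations preserve the graph.

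In case 1, perturb the items into general position. Traces are cut out by halfspaces, so Fact 6 applies. Case 2 reduces to case 1 by mapping a user $\mathbf x$ to $(2\mathbf x,-1)$ and an item $\mathbf y$ to $(\mathbf y,\|\mathbf y\|^2)$.

In case 3, move each item to its own pendant vertex, attached by a very short edge of generic length. This creates no $K_h$ minor, and every vertex now has distinct distances to the items. Given $J$, assign each vertex to its nearest item in $J$. The resulting cells are connected.

Suppose $\mathcal N_u\cap J=\{i,j\}$, with $i$ nearer to $u$. Every vertex on a shortest path from $u$ to $j$ is nearer to $j$ than to any item of $J\setminus\{i,j\}$, by the triangle inequality. The path starts in the cell of $i$, ends in the cell of $j$, and meets no other cell. These two cells are therefore adjacent. So the two-element traces form a minor of the network, and Fact 7 applies. ∎

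The CIR bound does not extend to inner products in $\mathbb R^5$. Take the items $(x,y)\in[K]\times[2K^2]$ and the users $(a,b)\in[K]\times[K^2]$, with score $-(y-ax-b)^2$. This score is affine in $(x,y,x^2,xy,y^2)$. Each user's top $K$ items lie on its line, so two items share at most one user. By (1), the average CIR is at most $1/K+m/|\mathcal E|=3/K$.

### 4.3 Comparison with Global Factorization

Generalization bounds for a single factorization $X$ require on the order of $\gamma_2(X)^2(n+m)$ samples [26]. They cannot yield Theorem 1.

**Proposition 3.** *For arbitrarily large $k$, there is a top-$2k$ graph of dimension at most $2$, with every CIR at least $1/2$, such that $\sum_{u,j}|X_{uj}-A_{uj}|\le|\mathcal E|/8$ implies $\gamma_2(X)\ge\sqrt k/4$.*

*Proof.* Take a projective plane of order $k-1$, with $w=k^2-k+1$ points and incidence matrix $B$. For each line, create $k$ users and $k$ private items. These users like their private items and the points of the line. The private items give every edge CIR at least $1/2$. A private item or two points determine a line, so $z$ items carry at most $1+2z+\binom z2\le9z^2$ traces.

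Restrict $X$ to the points and average the rows belonging to each line. The resulting matrix $X'$ has $\gamma_2(X')\le\gamma_2(X)$ and is within entrywise $\ell_1$ distance $kw/4$ of $B$.

The matrix $Y=B-(k/w)\mathbf 1\mathbf 1^\top$ has operator norm $\sqrt{k-1}$ and entries in $[-1,1]$. Also $\langle B,Y\rangle=kw(1-k/w)\ge kw/2$. The trace norm of $X'$ is at most $w\gamma_2(X')$, so

$$
kw/4\le\langle X',Y\rangle\le\gamma_2(X)\,w\sqrt k .\qquad∎
$$

On these graphs the global bound asks for $\Omega(|\mathcal E|)$ clicks. CALF needs $O(n+m)=O(|\mathcal E|/k)$.

## 5 Related Work

**Collaborative Filtering and Sample Complexity.** CIR, and the proposal that it identifies useful collaborations, are due to Wang et al. [27]. The closest linear-sample guarantee we know is that of Jain and Orlitsky [17]. They learn a rank-$k$ distribution on $n\times n$ pairs to $\ell_1$ error $\varepsilon$ from $O(nk\varepsilon^{-2}\log^2(k/\varepsilon))$ samples. Borgs et al. [3] analyze iterative collaborative filtering at bounded rank, and Li et al. [21] treat Lipschitz models with much denser observations. Heckel and Ramchandran [16] study online one-class feedback, and [28] studies sample thresholds for average precision under set-valued reports. Theorem 1 places no rank or smoothness condition on $A$ or $M$. Averaging factorizations around anchor points was proposed by Lee et al. [20]. Our contribution to that scheme is the CIR-proportional choice of patches and its sharp analysis.

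**Link Prediction and Hidden Graphs.** Sarkar et al. [25] justify common-neighbor scores in a latent-space model. Dani et al. [8] reconstruct geometric graphs with randomly placed points and growing degrees. Ding et al. [10] find sharp information-theoretic thresholds for a hidden ring lattice. Corollary 1 allows arbitrary placements and constant average observed degree, but it recovers relevance rather than positions. Gupta et al. [13] proposed triangle density as a distribution-free assumption and decomposed fully observed graphs under it. We use CIR in the same spirit for a graph that is almost entirely unobserved.

**Combinatorial Methods.** Step 1 follows the use of Grothendieck's inequality for sparse graphs [12]. Passing to a bounded model and replacing one factor at a time, as in Lemma 2(c), comes from dense-model arguments [7]. Building patches from the neighborhoods of random items is related to dependent random choice [11].

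## 6 Conclusion

For fixed dimension, reliability and target recall, CIR determines the worst-case number of clicks up to a constant factor. A polynomial-time algorithm attains the optimal order $(n+m)\rho^{-r}$. In several geometric models this gives linear sample complexity without assumptions on where users and items lie.

These results concern the CIR of the relevance graph and the algorithm CALF. They do not analyze the training of the network in [27]. The algorithm takes the click rate and reliability level as inputs, and we have not optimized the dependence on $\beta$ and $\varepsilon$. The lower bound uses combinatorial dimension, so a smaller exponent may hold for inner-product preferences in $\mathbb R^r$. We leave that question open, along with whether the optimal rate can be attained in time nearly linear in the input and output size.

## A Appendix

### A.1 Published Results Used in the Proofs

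**Fact 1 (Grothendieck's inequality [19]).** Every real matrix $Y$ satisfies $\gamma_2^*(Y)\le1.79\max_{x,y}x^\top Yy$, where $x$ and $y$ range over sign vectors.

**Fact 2 (Packing [14], [23, Chapter 5]).** Let a $0/1$ matrix with $z$ columns have dimension at most $r$, where $r\ge2$, and let $\delta\in(0,1]$. Any set of its rows with pairwise Hamming distances greater than $\delta z$ has size at most $C_r\delta^{-r}$.

**Fact 3 (Low-crossing matchings [4, 14], [23, Chapter 5]).** Let a $0/1$ matrix with an even number $k$ of rows have dimension at most $r$, where $r\ge2$. Its rows have a perfect matching such that each column takes different values on at most $C_rk^{1-1/r}$ matched pairs. In the usual terminology, rows are points, columns are sets, and Definition 2 bounds the dual shatter function.

**Fact 4 (Norm equations [18]; see also [2]).** For distinct $a_1,\dots,a_r\in\mathbb F_{q^r}$ and any $b_1,\dots,b_r\in\mathbb F_q^*$, the system $\mathrm{Nm}(x+a_l)=b_l$, $1\le l\le r$, has at most $r!$ solutions $x\in\mathbb F_{q^r}$.

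**Fact 5 (Sauer–Shelah and Schläfli–Cover bounds).** A set system of VC dimension at most $r$ has at most $(z+1)^r$ traces on $z$ points. Halfspaces in $\mathbb R^r$ have at most $2\sum_{l=0}^r\binom{z-1}{l}\le2z^r$ traces on $z$ points.

**Fact 6 (Small halfspace ranges [6]).** For $z$ points in general position in $\mathbb R^3$, the number of subsets of size at most $k$ cut out by halfspaces is $O(zk^2)$.

**Fact 7 (Density of minor-free graphs [22]).** For every $h$ there is $D_h$ such that every simple graph on $z$ vertices with no $K_h$ minor has at most $D_hz$ edges.
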